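# Estimating Q* in the Optimal-Occupancy Norm: Global Convergence and the Minimax Rate without Oracle Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Q-iteration fits Bellman targets under the occupancy measure $d^*$ of an optimal policy. Its guarantee in the $d^*$-weighted norm rests on three hypotheses: the optimal density ratio is known, no candidate overestimates the optimal value, and every Bellman target can be fitted accurately. In this paper, we remove all three. A penalty on the greedy gap first gives geometric convergence on any convex class, and the earlier theorem is a special case. We then assume only that the optimal Q-function and the optimal ratio lie in classes of size $N$. From $n$ transitions, an explicit estimator attains error $O\big(H(HC\log N/n)^{1/4}\big)$, where $H$ is the effective horizon and $C$ bounds the ratio. We prove that the exponent $1/4$ cannot be improved. For $N\ge n$, our bounds match in all four parameters when $HC\ge\log^2 n$. At any fixed discount $\gamma\ge7/8$, a second estimator and the same lower bound determine the minimax rate including its logarithmic factor.

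## 1 Introduction

A critic learned from offline data cannot be accurate where the data give no coverage. It is therefore natural to measure its error only on the state-action pairs that an optimal policy visits. Chen et al. [3] take this approach in the Distribution Corrected Decision Transformer. They weight each temporal-difference (TD) regression by $w^*=d^*/d^U$, where $d^U$ is the data distribution. Their Theorem 3.1 bounds the limiting error in $\|\cdot\|_{d^*}$ by $\epsilon/(1-\sqrt\gamma)$.

The hypotheses of that theorem are strong. First, $w^*$ is given, and it reveals optimal actions wherever the norm has mass. Second, no function in the class may overestimate $V^*$ at any state [3, Assumption D.1]. If the class also contains $Q^*$, this determines $V^*$ without data. Third, every Bellman target must be fitted to accuracy $\epsilon$, which is a form of Bellman completeness.

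Other work relaxes some of these requirements. Van der Laan and Kallus remove completeness from policy evaluation by occupancy weighting [15]. They extend this to control through temperature annealing, under an interpolation inequality and, for the hard maximum, a margin condition [16]. Uehara et al. [14] estimate $Q^*$ at rate $n^{-1/4}$ in the data norm, assuming that a different dual function is realizable and that optimal trajectories restarted from the data are covered. Under realizability of $Q^*$ and $w^*$, the policy guarantees of [4, 9] use an action gap, curvature or regularization. None of these results determines how well $Q^*$ can be estimated in $\|\cdot\|_{d^*}$ when $d^*$ is unknown.

We answer this question. The paper makes three contributions:

- We prove that gap-penalized weighted Q-iteration converges from any initialization, without completeness or a no-overestimation condition (Theorem 3.1). The statement contains Theorem 3.1 of [3].
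- We replace the oracle weight by a class that contains it, exactly or approximately (Theorem 3.3). The finite-sample bound needs no gap, margin, regularization or convexity.
- We prove a lower bound for all estimators and match it, including its logarithmic factor at fixed discount (Theorem 3.4). This is our main result. For example, with $N=n$ and fixed $\gamma\ge 7/8$ and $C\ge4$, the minimax root-mean-square error is $\Theta\big((n\log n)^{-1/4}\big)$.

## 2 Preliminary

### 2.1 Offline Reinforcement Learning

We consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and a known initial distribution $\mu_0$. Put $H=1/(1-\gamma)$. The data are $n$ independent transitions $z=(s,a,r,s')$ with $(s,a)\sim d^U$, and $\hat{\mathbb E}$ is their empirical mean. For a function $Q$ on pairs $x=(s,a)$, define

$$V_Q(s)=\max_aQ(s,a),\qquad g_Q(s,a)=V_Q(s)-Q(s,a),\qquad \delta_Q(z)=r+\gamma V_Q(s')-Q(s,a).$$

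We call $g_Q\ge0$ the *greedy gap*. The Bellman operator is $BQ(x)=Q(x)+\mathbb E[\delta_Q\mid x]$. Its fixed point is $Q^*$, and $V^*=V_{Q^*}$.

Let $\pi^*$ be a policy supported on the greedy actions of $Q^*$, and let $d^*$ be its normalized discounted occupancy. Thus $g_{Q^*}=0$ on the support of $d^*$. Write $\mathbb E_*$ for the expectation over a transition with $(s,a)\sim d^*$, and $\|f\|_{d^*}^2=\mathbb E_*f^2$. The Bellman flow equation states that, for every state function $\phi$,

$$\mathbb E_*\phi(s)=(1-\gamma)\mathbb E_{\mu_0}\phi+\gamma\,\mathbb E_*\phi(s').\tag{1}$$

We assume that $d^*=w^*d^U$ for some function $w^*\ge 0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 Weighted Q-Iteration

Theorem 3.1 of [3] concerns iterates in a class $\mathcal Q$ that satisfies

$$V_Q(s)\le V^*(s)\qquad\text{for all }Q\in\mathcal Q,\ s\in\mathcal S.\tag{2}$$

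It states that if $\|Q_{k+1}-BQ_k\|_{d^*}\le\epsilon$ for all $k$, then $\limsup_k\|Q_k-Q^*\|_{d^*}\le\epsilon/(1-\sqrt\gamma)$.

## 3 Methodology

We proceed in three stages. **(1) Known weights** (Section 3.1). We keep $w^*$ and remove the other two hypotheses. **(2) Unknown weights** (Section 3.2). We remove $w^*$ as well. **(3) Optimality** (Section 3.3). We determine the best possible rate. All proofs are in Appendix D.

### 3.1 Gap-Penalized Weighted Q-Iteration

Regression under $d^*$ does not constrain the actions that $\pi^*$ avoids, yet the Bellman maximum uses them. We control these actions through the greedy gap. For $\eta\ge0$, let

$$\mathcal L_k(Q)=\mathbb E_{d^U}\Big[w^*\big\{(Q-BQ_k)^2+\eta\,g_Q^2\big\}\Big],\qquad \Phi(Q)=\|Q-Q^*\|_{d^*}^2+\eta\|g_Q\|_{d^*}^2 .$$

**Theorem 3.1** (Convergence of Gap-Penalized Q-Iteration). *Let $\mathcal Q$ be convex, and let $Q_0,Q_1,\ldots\in\mathcal Q$ satisfy $\mathcal L_k(Q_{k+1})\le\inf_{\mathcal Q}\mathcal L_k+\epsilon^2$. Suppose that either*

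*(a) $\eta>\gamma H$ and $\rho=\gamma(1+1/\eta)$, or*

*(b) condition (2) holds, $\eta\ge0$ and $\rho=\gamma$.*

*Then $\rho<1$ and, for every $k$,*

$$\|Q_k-Q^*\|_{d^*}\le\sqrt{\rho^{k}\,\Phi(Q_0)}+\frac{\epsilon}{1-\sqrt\rho}+\sqrt{\frac{\inf_{\mathcal Q}\Phi}{1-\rho}} .$$

*Remark 3.2.* Case (b), with $\eta=0$ and the convex class $\{Q:V_Q\le V^*\}$, gives the theorem of [3]. In our statement, $\epsilon^2$ is the excess loss over the best fit in the class, so it can vanish even when $BQ_k$ is far from $\mathcal Q$. The last term depends only on how well $Q^*$ is approximated. For exact minimization and $\eta=\sqrt\gamma/(1-\sqrt\gamma)$, case (a) has $\rho=\sqrt\gamma$ and gives

$$\limsup_k\|Q_k-Q^*\|_{d^*}\le\frac{1}{1-\sqrt\gamma}\,\inf_{Q\in\mathcal Q}\max\big\{\|Q-Q^*\|_{d^*},\|g_Q\|_{d^*}\big\}.$$

**Illustrative example.** Without the penalty, (2) cannot be dropped. Take one state and two actions with rewards $1$ and $0$. The class $\{(H+t,\ H-1+2t/\gamma):t\in\mathbb R\}$ is convex and contains $Q^*$ at $t=0$. Weighted regression fits every target exactly and gives $t_{k+1}=\max\{\gamma t_k,\,2t_k-\gamma\}$. From $t_0=1$, the error $t_k=\gamma+2^k(1-\gamma)$ diverges.

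### 3.2 Learning without the Optimal Weight

Now let $\mathcal Q$ and $\mathcal W$ be arbitrary finite classes of functions with values in $[0,H]$ and $[0,C]$, respectively, where $C\ge1$. For $\alpha\in(0,1)$, set $\beta=\sqrt{HC\log(2|\mathcal Q||\mathcal W|/\alpha)/n}$ and

$$\hat Q\in\arg\min_{Q\in\mathcal Q}\max_{f\in\mathcal Q,\,w\in\mathcal W}\hat L(Q;f,w),\qquad \hat L(Q;f,w)=\mathbb E_{\mu_0}V_Q+\hat{\mathbb E}\big[w\,\delta_Q\,(H+f-Q-\beta\delta_Q)\big].\tag{3}$$

In the multiplier, the constant $H$ gives the usual Lagrangian, which controls the greedy gap. The tilt $f-Q$ controls the squared error, and the last term offsets the sampling variance.

**Theorem 3.3** (Estimation with Unknown Weights). *Let $\epsilon_{\mathcal Q}=\min_{Q\in\mathcal Q}\|Q-Q^*\|_\infty$ and $\epsilon_{\mathcal W}=\min_{w\in\mathcal W}\mathbb E_{d^U}|w-w^*|$. With probability at least $1-\alpha$,*

$$\|\hat Q-Q^*\|_{d^*}^2\le 52H^2\sqrt{\frac{HC\log(2|\mathcal Q||\mathcal W|/\alpha)}{n}}+12H^2C\,\epsilon_{\mathcal Q}+6H^3\epsilon_{\mathcal W}.$$

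### 3.3 The Minimax Rate

An *instance* consists of a finite MDP with discount $\gamma$, a policy $\pi^*$, a data distribution, and classes as in Section 3.2 of size at most $N$, with $Q^*\in\mathcal Q$ and $w^*\in\mathcal W$. An estimator receives $\gamma$, $C$, $\mu_0$, the classes and the data. It may randomize and may return any function. Define

$$\mathfrak R=\inf_{\hat Q}\ \sup_{\text{instances}}\mathbb E\|\hat Q-Q^*\|_{d^*}^2,\qquad \tau=\sqrt{\frac{HC\log N}{n}},\qquad \Lambda=1+\log\frac1\tau .$$

**Theorem 3.4** (Minimax Rate). *There is a universal $n_0$ such that, whenever $\gamma\ge7/8$, $C\ge4$, $N\ge n\ge n_0$ and $\tau\le1$,*

$$H^2\tau\,\min\Big\{1,\frac{\sqrt{HC}}{\Lambda}\Big\}\ \lesssim\ \mathfrak R\ \lesssim\ H^2\tau\,\min\Big\{1,\frac{H\sqrt{HC}}{\Lambda}\Big\}.$$

*The lower bound holds with two actions, even if the estimator is also given $d^U$ and a list of $N$ MDPs that contains the true one.*

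*Remark 3.5.* If $HC\ge\Lambda^2$, and in particular if $HC\ge\log^2n$, then $\mathfrak R\asymp H^2\tau$ and estimator (3) is optimal in all parameters. At any fixed discount, the two bounds agree in $n$, $N$ and $C$. The logarithmic gain is attained by a second estimator, which averages low quantiles of the candidate values (Appendix C).

**Remark (source of the slow rate).** In the hard instance, the agent repeatedly bisects a list that contains a hidden item. Discarding that item incurs a small penalty, so the optimal policy keeps it to the end. The penalties suffice to steer the policy, but they are too small or too rare to reveal the item. At the end, the policy dwells in states whose values depend on the item by order $H$. The construction thus exploits the dependence of the norm itself on the unknown MDP.

## 4 Conclusion

Estimating $Q^*$ in the optimal-occupancy norm does not require oracle weights, Bellman completeness or the absence of overestimation. With known weights, a gap penalty gives global convergence. With weights that are only realizable, the optimal error is of order $n^{-1/4}$ up to logarithms, and Theorem 3.4 identifies those logarithms at fixed discount.

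## References

[1] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[2] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[3] C. Chen, B. Tang, D. Chen, C. Zhang, R. Liu, H. Zhao, and H. Qian. Distribution corrected decision transformer for offline reinforcement learning with imbalanced datasets. *NeurIPS*, 2026.

[4] J. Chen and N. Jiang. Offline reinforcement learning under value and density-ratio realizability: The power of gaps. *UAI*, 2022.

[5] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[6] A. Huang and N. Jiang. Beyond the return: Off-policy function estimation under user-specified error-measuring distributions. *NeurIPS*, 2022.

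[7] A. Kumar, A. Zhou, G. Tucker, and S. Levine. Conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2020.

[8] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

[9] H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.

[10] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.*, 2007.

[11] B. Piot, M. Geist, and O. Pietquin. Boosted Bellman residual minimization handling expert demonstrations. *ECML PKDD*, 2014.

[12] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[13] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

[14] M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. *NeurIPS*, 2023.

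[15] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[16] L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.

[17] W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

## A Limitation and Future Work

When $HC<\Lambda^2$, the bounds of Theorem 3.4 can differ by a factor of up to $H$. The lower bound assumes $N\ge n$ and uses a large state space. We make no claim of computational efficiency for the estimators with unknown weights. Like Theorem 3.1 of [3], our results concern the critic, and they do not bound the return of its greedy policy.

## B Related Work

### B.1 Weighted-Norm Dynamic Programming

Contraction and projection in an on-policy norm go back to [13], and weighted error propagation for value iteration to [10]. The $\sqrt\gamma$ contraction under a discounted occupancy appears in [3, 15]. Our penalty is a squared, hard-maximum relative of the penalties in [7, 11]. Theorem 3.1 shows that it yields a Lyapunov function for the projected optimality operator.

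### B.2 Estimation under Realizability

The Lagrangian part of (3) uses the average Bellman error identity and initial-state pessimism, as in [4]. The variance bound is the total-variance argument of [1]. Upper bounds of order $n^{-1/4}$ appear in [6, 14, 17] for norms fixed in advance and for other dual functions. Our lower bound concerns $\|\cdot\|_{d^*}$ and makes no claim about those settings.

### B.3 Testing and Minimax Duality

Proposition C.2 adapts two known ideas: Hellinger tests against convex sets of distributions, due to Le Cam and Birgé [2], and the minimax design of exponential-weights updates [5, 8]. The new ingredients of Theorem 3.4 are Proposition C.1 and the bisection construction.

## C Additional Propositions for Section 3

Replace each observed reward $r$ by a Bernoulli($r$) draw. This leaves $Q^*$ and $d^*$ unchanged and makes the set $\mathcal Z$ of possible transitions finite. For laws on $\mathcal Z$, let $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$.

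Enumerate $\mathcal Q\times\mathcal W$ as pairs $(Q_j,w_j)$, and write $V_j=V_{Q_j}$. Let $\mathcal P_j$ be the set of laws $P$ on $\mathcal Z$ such that, for all functions $f(s,a)$ and $\phi(s)$,

$$\mathbb E_P[f\,\delta_{Q_j}]=0,\qquad \mathbb E_P\big[w_j\{\phi(s)-\gamma\phi(s')\}\big]=(1-\gamma)\mathbb E_{\mu_0}\phi,\qquad \mathbb E_P[w_jg_{Q_j}]=0.\tag{4}$$

These sets are compact, convex and known to the estimator. Discard the indices whose set is empty. The true law belongs to $\mathcal P_{j^*}$, where $j^*$ indexes $(Q^*,w^*)$.

Fix $\sigma\in(0,1/3]$. For a distribution $\lambda$ over indices, define the low quantile

$$q_\lambda(x)=\min\Big\{v:\ \lambda\{i:Q_i(x)\le v\}\ge\frac{\sigma}{2C}\Big\}.$$

**Proposition C.1.** *For any $\lambda$, any law $P$ and any $P_j\in\mathcal P_j$, put $\varepsilon^2=\sum_j\lambda_j\mathsf h(P_j,P)^2$. Then*

$$\sum_j\lambda_j\,\mathbb E_P\big[w_j(q_\lambda-Q_j)^2\big]\lesssim H^4\Big(\frac{C\varepsilon}{\log(1/\sigma)}+\frac{C^2\varepsilon^2}{\sigma}\Big).$$

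**Proposition C.2.** *Let $\mathcal P_1,\dots,\mathcal P_M$ be nonempty compact convex sets of laws on a finite set $\mathcal Z$, and let $a\ge0$, $b>0$. Suppose that functions $\ell_{j,\lambda}:\mathcal Z\to[0,b]$ satisfy*

$$\sum_j\lambda_j\mathbb E_P\,\ell_{j,\lambda}\le a+b\sum_j\lambda_j\mathsf h(P_j,P)^2$$

*for all $\lambda$, $P$ and $P_j\in\mathcal P_j$. Then there is a rule choosing $\lambda^t$ from $z_1,\dots,z_{t-1}$ such that, for every $j^*$ and independent data from any law in $\mathcal P_{j^*}$,*

$$\frac1n\,\mathbb E\sum_{t=1}^n\ell_{j^*,\lambda^t}(z_t)\le6a+\frac{48\,b\log M}{n}.$$

Our second estimator is $\tilde Q=\frac1n\sum_tq_{\lambda^t}$, where the rule is applied to $\ell_{j,\lambda}=w_j(q_\lambda-Q_j)^2$.

## D Missing Proofs for Propositions and Theorems

In D.1 and D.2, $\Delta=Q-Q^*$ and $U=V_Q-V^*$. On the support of $d^*$ we have $U(s)=\Delta(s,a)+g_Q(s,a)$, so (1) gives

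$$\gamma^2\,\mathbb E_*U(s')^2\le\gamma\|\Delta+g_Q\|_{d^*}^2.\tag{5}$$

### D.1 Proof of Theorem 3.1

**Lemma D.1.** *For every $Q\in\mathcal Q$, $\|BQ-Q^*\|_{d^*}^2\le\rho\,\Phi(Q)$.*

*Proof.* By Jensen's inequality and (5), the left side is at most $\gamma\|\Delta+g_Q\|_{d^*}^2$. In case (a), use $(\Delta+g_Q)^2\le(1+1/\eta)(\Delta^2+\eta g_Q^2)$. In case (b), $\Delta\le\Delta+g_Q\le0$ on the support of $d^*$. ∎

*Proof of Theorem 3.1.* In the Hilbert space $L^2(d^*)\times L^2(d^*)$, let $\mathcal K$ be the closure of $\{(Q,\sqrt\eta\,g):Q\in\mathcal Q,\ g\ge g_Q\}$. This set is convex because $g_Q$ is pointwise convex in $Q$. Let $\Pi$ be the projection onto $\mathcal K$, and put

$$y=(BQ_k,0),\qquad z^*=(Q^*,0),\qquad z_k=(Q_k,\sqrt\eta\,g_{Q_k}).$$

Since $g_Q\ge0$, we have $\|\Pi y-y\|^2=\inf\mathcal L_k$ and $\|\Pi z^*-z^*\|^2=\inf\Phi$.

The projection satisfies $\langle y-\Pi y,\Pi y-z\rangle\ge0$ for all $z\in\mathcal K$. Taking $z=z_{k+1}$ gives

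$$\|z_{k+1}-\Pi y\|^2\le\|z_{k+1}-y\|^2-\|\Pi y-y\|^2\le\epsilon^2.$$

Next take $z=\Pi z^*$, and set $u=\Pi y-\Pi z^*$ and $v=\Pi z^*-z^*$. This gives $\|u\|^2+\langle u,v\rangle\le\langle y-z^*,u\rangle$, and hence

$$\|\Pi y-z^*\|^2=\|u+v\|^2\le2\langle y-z^*,u\rangle-\|u\|^2+\|v\|^2\le\|y-z^*\|^2+\inf\Phi.$$

By Lemma D.1, $t_k=\|z_k-z^*\|=\sqrt{\Phi(Q_k)}$ therefore satisfies $t_{k+1}\le F(t_k)+\epsilon$, where $F(t)=\sqrt{\rho t^2+\inf\Phi}$. On $[0,\infty)$, the map $F$ is increasing and $\sqrt\rho$-Lipschitz, with fixed point $\bar t=\sqrt{\inf\Phi/(1-\rho)}$. Thus $(t_{k+1}-\bar t)_+\le\sqrt\rho\,(t_k-\bar t)_++\epsilon$. Iterating proves the theorem. ∎

### D.2 Proof of Theorem 3.3

For $0\le Q\le H$ we have $|\delta_Q|\le H$. With expectations under the data law, define

$$L(Q;f,w)=\mathbb E_{\mu_0}V_Q+\mathbb E[w\delta_Q(H+f-Q)],\qquad S(Q,w)=\mathbb E[w\delta_Q^2].$$

**Lemma D.2.** *If $0\le Q\le H$ and $\beta\le1/8$, then*

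$$L(Q;Q^*,w^*)-2\beta S(Q,w^*)\ge\mathbb E_{\mu_0}V^*+\frac{\|\Delta\|_{d^*}^2}{2H}-8H\beta .$$

*Proof.* We have $\delta_Q=\delta_{Q^*}+\gamma U(s')-\Delta$, and $\delta_{Q^*}$ has conditional mean zero. By (1), $H\,\mathbb E_*\delta_Q=H\,\mathbb E_*g_Q-\mathbb E_{\mu_0}U$. Put $\mathcal E=\mathbb E_*(\Delta-\gamma U(s'))^2$. Then

$$-\mathbb E_*[\Delta\delta_Q]=\tfrac12\mathcal E+\tfrac12\|\Delta\|_{d^*}^2-\tfrac{\gamma^2}2\mathbb E_*U(s')^2\ \ge\ \tfrac12\mathcal E+\tfrac1{2H}\|\Delta\|_{d^*}^2-H\,\mathbb E_*g_Q .$$

The inequality uses (5) and $U^2-\Delta^2=g_Q(U+\Delta)\le2Hg_Q$. Adding the two relations yields

$$L(Q;Q^*,w^*)\ge\mathbb E_{\mu_0}V^*+\tfrac12\mathcal E+\tfrac1{2H}\|\Delta\|_{d^*}^2.$$

Moreover, $(r+\gamma V^*(s'))^2\le\gamma^2V^*(s')^2+2H$, so (1) gives

$$\mathbb E_*\delta_{Q^*}^2=\mathbb E_*(r+\gamma V^*(s'))^2-\mathbb E_*V^*(s)^2\le2H.$$

Hence $2\beta S(Q,w^*)\le4\beta\mathcal E+8H\beta\le\frac12\mathcal E+8H\beta$. ∎

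*Proof of Theorem 3.3.* The bound is trivial if $\beta>1/8$, so assume $\beta\le1/8$. The variable $Z=w\delta_Q(H+f-Q-\beta\delta_Q)$ satisfies $|Z|\le3CH^2$ and $\mathbb EZ^2\le9CH^2S(Q,w)$. Apply Chernoff's method with parameter $t=\beta/(9CH^2)$, using $e^y\le1+y+y^2$ for $|y|\le1$. Each one-sided deviation of $\hat{\mathbb E}Z$ from $\mathbb EZ$ is at most

$$t\,\mathbb EZ^2+\frac{\log(2|\mathcal Q||\mathcal W|/\alpha)}{tn}\le\beta S(Q,w)+9H\beta,$$

except with probability $\alpha/(2|\mathcal Q||\mathcal W|)$.

Let $Q^\circ$ and $w^\circ$ attain $\epsilon_{\mathcal Q}$ and $\epsilon_{\mathcal W}$. Take a union bound over the upper deviations at all triples $(Q^\circ,f,w)$ and the lower deviations at all triples $(Q,Q^\circ,w^\circ)$. Since $\mathbb E\hat L=L-\beta S$, the definition of $\hat Q$ gives, with probability at least $1-\alpha$,

$$L(\hat Q;Q^\circ,w^\circ)-2\beta S(\hat Q,w^\circ)\le\max_{f,w}L(Q^\circ;f,w)+18H\beta.$$

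As $\|BQ^\circ-Q^\circ\|_\infty\le2\epsilon_{\mathcal Q}$, the maximum is at most $\mathbb E_{\mu_0}V^*+(1+4HC)\epsilon_{\mathcal Q}$. On the left side, replacing $w^\circ$ by $w^*$ costs at most $3H^2\epsilon_{\mathcal W}$, and then replacing $Q^\circ$ by $Q^*$ costs at most $H\epsilon_{\mathcal Q}$. Lemma D.2 now gives

$$\frac{\|\hat Q-Q^*\|_{d^*}^2}{2H}\le26H\beta+6HC\epsilon_{\mathcal Q}+3H^2\epsilon_{\mathcal W}.\qquad∎$$

### D.3 Proof of Proposition C.1

Write $\mathsf h=\mathsf h(P,P')$. The bound $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ and the Cauchy–Schwarz inequality give, respectively,

$$\mathbb E_Pf\le2\mathbb E_{P'}f+2\|f\|_\infty\mathsf h^2\quad(f\ge0),\qquad(\mathbb E_Pf-\mathbb E_{P'}f)^2\le2\mathsf h^2(\mathbb E_Pf^2+\mathbb E_{P'}f^2).\tag{6}$$

By (4), $d_j=w_jP_j$ is a probability measure that satisfies the flow equation. It is therefore the discounted occupancy of *chain $j$*, which starts from $\mu_0$ and draws $(a_t,r_t,s_{t+1})$ from $d_j(\cdot\mid s_t)$. This chain stays in the support of $d_j$. Let $\mathsf K_j$ be its transition operator on pairs $x_t=(s_t,a_t)$, and let $G_j=\sum_{t\ge0}\gamma^t\mathsf K_j^t$. Jensen's inequality and the flow equation give $\|\gamma\mathsf K_jf\|_{d_j}\le\sqrt\gamma\|f\|_{d_j}$. Hence $G_j$ has norm at most $1/(1-\sqrt\gamma)\le2H$ on $L^2(d_j)$.

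Below, $i$ and $j$ are independent draws from $\lambda$. We put $D=V_i-V_j$, viewed also as a function of pairs, and $\zeta=H^2\sqrt C\,\varepsilon$.

**Lemma D.3.** *There are functions $\xi_{ij}\ge0$ with $\mathbb E_{i,j}\|\xi_{ij}\|_{d_j}^2\lesssim\zeta^2$ such that, on the support of $d_j$,*

$$V_j-V_i\le Q_j-Q_i\le\xi_{ij},\qquad G_j(D_+^2)\le2H^2(D_++\xi_{ij}).\tag{7}$$

*Moreover,*

$$\mathbb E_{i,j}\Big\{\mathbb E_{P_j}[w_iD_+(s)^2]+\gamma\,\mathbb E_{P_j}[w_iD_+(s')^2]+(1-\gamma)\mathbb E_{\mu_0}D_+^2\Big\}\lesssim\zeta^2.\tag{8}$$

*Proof.* Let $\bar\delta(x)=\mathbb E_{P_j}[\delta_{Q_i}\mid x]$, set to zero off the support of $P_j$, and let $y=\mathbb E_{P_j}\bar\delta^2$. By (4), $y=\mathbb E_{P_j}[\bar\delta\delta_{Q_i}]-\mathbb E_{P_i}[\bar\delta\delta_{Q_i}]$. With $\mathsf h=\mathsf h(P_i,P_j)$, the two inequalities in (6) give $y^2\le2H^2\mathsf h^2(3y+2H^2\mathsf h^2)$, so $y\le7H^2\mathsf h^2$. Put $\xi=\xi_{ij}=G_j|\bar\delta|$. Then $\|\xi\|_{d_j}^2\le28H^4C\mathsf h^2$, and $\mathbb E_{i,j}\mathsf h^2\le4\varepsilon^2$.

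On the support of $d_j$ we have $Q_j=V_j$. Writing $\mathsf K=\mathsf K_j$, it follows from (4) that

$$D\ge Q_i-Q_j=\gamma\mathsf KD-\bar\delta.$$

Thus $D+\xi\ge\gamma\mathsf K(D+\xi)$, and iteration shows that $D+\xi\ge0$. Consequently $Q_i-Q_j\ge-\gamma\mathsf K\xi-|\bar\delta|=-\xi$. This proves the first part of (7).

Let $Y=\min\{D+\xi,H\}$. Then $D_+\le Y\le H$ and $Y\ge\gamma\mathsf KY$. The function $\varphi(v)=v(2H-v)$ is increasing and concave on $[0,H]$, so

$$\varphi(Y)\ge\mathsf K\varphi(\gamma Y)=\gamma\mathsf K\varphi(Y)+\gamma(1-\gamma)\mathsf K(Y^2).$$

Iterating gives $G_j(Y^2)\le Y^2+H\varphi(Y)\le2H^2Y$. This proves the second part of (7).

Finally, exchanging $i$ and $j$ in the first part gives $\mathbb E_{i,j}\mathbb E_{P_i}[w_iD_+(s)^2]\lesssim\zeta^2$. By (4), the inner expectation equals $\gamma\mathbb E_{P_i}[w_iD_+(s')^2]+(1-\gamma)\mathbb E_{\mu_0}D_+^2$. Changing $P_i$ to $P_j$ by (6) costs a factor $2$ and an additive $O(CH^2\varepsilon^2)$. This proves (8). ∎

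*Proof of Proposition C.1.* By (6), it suffices to bound $\mathbb E_j\|q_\lambda-Q_j\|_{d_j}^2$. Let $\bar w=\mathbb E_iw_i$.

**Underestimation.** At least $\sigma/(2C)$ of the mass of $\lambda$ has $Q_i(x)\le q_\lambda(x)$. By (7),

$$\mathbb E_j\|(Q_j-q_\lambda)_+\|_{d_j}^2\le\frac{2C}{\sigma}\,\mathbb E_{i,j}\|(Q_j-Q_i)_+\|_{d_j}^2\lesssim\frac{C\zeta^2}{\sigma}.$$

**Overestimation where $\bar w>\sigma$.** Less than $\sigma/(2C)$ of the mass has $Q_i(x)<q_\lambda(x)$. Hence, for any numbers $0\le\nu_i\le C/\sigma$ with $\mathbb E_i\nu_i=1$, and any $x=(s,a)$ in the support of $d_j$,

$$(q_\lambda-Q_j)_+(x)^2\le2\,\mathbb E_i\big[\nu_i(Q_i-Q_j)_+(x)^2\big]\le2\,\mathbb E_i\big[\nu_iD_+(s)^2\big].\tag{9}$$

Where $\bar w(x)>\sigma$, take $\nu_i=w_i(x)/\bar w(x)$. Since $w_j/\bar w\le C/\sigma$ there, (8) bounds this contribution by $O(C\zeta^2/\sigma)$.

**Overestimation where $\bar w\le\sigma$.** Along chain $j$, define

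$$\omega_{-1}=1,\qquad\omega_u=\max\{\bar w(x_u),\sigma\},\qquad k_u=\frac{\big(\log(\omega_{u-1}/\omega_u)\big)_+}{\log(1/\sigma)}\qquad(u\ge0).$$

If $\bar w(x_t)\le\sigma$, then $\sum_{u\le t}k_u\ge1$ by telescoping. Set $\nu_{i,0}=1$ and $\nu_{i,u}=w_i(x_{u-1})/\omega_{u-1}$ for $u\ge1$. We always have $\nu_{i,u}\le C/\sigma$ and $\mathbb E_i\nu_{i,u}\le1$. If $k_u>0$, then $\omega_{u-1}>\sigma$, so $\mathbb E_i\nu_{i,u}=1$ and (9) applies to these numbers.

Write $\langle F_u\rangle=(1-\gamma)\,\mathbb E\sum_{u\ge0}\gamma^uF_u$, where the expectation is over $i$, $j$ and chain $j$. By (9), the remaining contribution is at most

$$2(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\sum_{u\le t}k_u\nu_{i,u}D_+(s_t)^2=2\big\langle k_u\nu_{i,u}\,G_j(D_+^2)(x_u)\big\rangle,$$

where we used the Markov property. By (7) and Cauchy–Schwarz, this is at most

$$4H^2\,\Big\langle\frac{k_u^2\,\nu_{i,u}}{\omega_{u-1}}\Big\rangle^{1/2}\,\Big\langle\omega_{u-1}\nu_{i,u}\,(D_++\xi_{ij})^2(x_u)\Big\rangle^{1/2}.\tag{10}$$

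In the first bracket, average over $i$ and use $(\log v)^2\le v$ for $v\ge1$. The bracket is then at most $\langle1/\omega_u\rangle/\log^2(1/\sigma)$. By (6),

$$\Big\langle\frac1{\omega_u}\Big\rangle=\mathbb E_j\mathbb E_{P_j}\frac{w_j}{\max\{\bar w,\sigma\}}\le2\,\mathbb E_P\frac{\bar w}{\max\{\bar w,\sigma\}}+\frac{2C\varepsilon^2}{\sigma}\le2+\frac{2C\varepsilon^2}{\sigma}.$$

In the second bracket, use $(D_++\xi_{ij})^2\le2D_+^2+2\xi_{ij}^2$. Since $\omega_{u-1}\nu_{i,u}\le C$, the $\xi_{ij}^2$ term is $O(C\zeta^2)$. By (8), the other term satisfies

$$\big\langle\omega_{u-1}\nu_{i,u}D_+(s_u)^2\big\rangle=\mathbb E_{i,j}\Big\{(1-\gamma)\mathbb E_{\mu_0}D_+^2+\gamma\,\mathbb E_{P_j}[w_jw_iD_+(s')^2]\Big\}\lesssim C\zeta^2.$$

Thus (10) is $O\big(H^4C\varepsilon\,(1+\varepsilon\sqrt{C/\sigma})/\log(1/\sigma)\big)$. Adding the three contributions proves the proposition. ∎

### D.4 Proof of Proposition C.2

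We use the minimax theorem [12]: for a continuous convex–concave function on a product of compact convex sets, the minimum and maximum can be exchanged.

Let $\mathcal F_j$ be the compact convex set of $f:\mathcal Z\to[-1,1]$ with $\mathbb E_{P'}f\le0$ for all $P'\in\mathcal P_j$. Fix $P$, and put $\mathsf h_j=\min_{P'\in\mathcal P_j}\mathsf h(P',P)$. For any $P'$, the function $f=(P-P')/(2(P+P'))$, with $0/0=0$, has $|f|\le1/2$ and

$$\mathbb E_{P'}f+\log\mathbb E_Pe^{-f}\le\mathbb E_{P'}f-\mathbb E_Pf+\mathbb E_Pf^2\le-\frac14\sum_z\frac{(P-P')^2}{P+P'}\le-\frac{\mathsf h(P,P')^2}4.$$

The left side is convex in $f$ and affine in $P'$. By minimax, a single $f$ with $|f|\le1/2$ makes it at most $-\mathsf h_j^2/4$ for all $P'\in\mathcal P_j$. Subtracting the constant $\max_{P'\in\mathcal P_j}\mathbb E_{P'}f$ gives $f_j\in\mathcal F_j$ with $\mathbb E_Pe^{-f_j}\le e^{-\mathsf h_j^2/4}\le1-\mathsf h_j^2/8$.

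For $0\le\ell\le b$ and $|f|\le1$, we have $e^{\ell/(48b)-f}\le e^{-f}+\ell/(8b)$. The hypothesis therefore yields

$$\sum_j\lambda_j\,\mathbb E_P\exp\Big(\frac{\ell_{j,\lambda}}{48b}-f_j\Big)\le1+\frac a{8b}.$$

A second application of minimax gives functions $f_{j,\lambda}\in\mathcal F_j$, independent of $P$, for which this holds for every $P$. In particular, it holds at every point $z$.

Start from the uniform $\lambda^1$ and set $\lambda^{t+1}_j\propto\lambda^t_j\exp\big(\ell_{j,\lambda^t}(z_t)/(48b)-f_{j,\lambda^t}(z_t)\big)$. Each normalizer is at most $1+a/(8b)$, and $\lambda^{n+1}_{j^*}\le1$. Hence

$$\sum_{t=1}^n\Big(\frac{\ell_{j^*,\lambda^t}(z_t)}{48b}-f_{j^*,\lambda^t}(z_t)\Big)\le\log M+\frac{na}{8b}.$$

Each $f_{j^*,\lambda^t}(z_t)$ has nonpositive conditional mean. Taking expectations completes the proof. ∎

### D.5 Proof of Theorem 3.4: Upper Bound

Theorem 3.3 with $\alpha=1/n$ gives $\mathfrak R\lesssim H^2\tau+H^2/n\lesssim H^2\tau$, because $N\ge n$. It remains to treat the case $H\sqrt{HC}\le\Lambda$.

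Put $\varepsilon_0=\sqrt{\log N/n}$ and $\sigma=\sqrt\tau/3$, so that $\log(1/\sigma)\ge\Lambda/2$. Since $\varepsilon\le\varepsilon_0+\varepsilon^2/\varepsilon_0$, Proposition C.1 verifies the hypothesis of Proposition C.2 with

$$a=\frac{cH^4C\varepsilon_0}{\Lambda},\qquad b=cH^4\Big(\frac{C}{\varepsilon_0\Lambda}+\frac{C^2}{\sqrt\tau}\Big)$$

for a universal $c\ge1$. Here $\ell_{j,\lambda}\le CH^2\le b$ and $M\le N^2$. By convexity of the squared norm,

$$\mathbb E\|\tilde Q-Q^*\|_{d^*}^2\lesssim H^4C\varepsilon_0\Big(\frac1\Lambda+\frac{C\varepsilon_0}{\sqrt\tau}\Big).$$

In the present case $C\varepsilon_0\le\sqrt C\,\tau\le\Lambda\tau$. Also $\Lambda^2\sqrt\tau\lesssim1$ for $\tau\le1$, so the parenthesis is $O(1/\Lambda)$. Finally, $H^4C\varepsilon_0=H^3\sqrt{HC}\,\tau$. ∎

### D.6 Proof of Theorem 3.4: Lower Bound

**Parameters.** For an integer $L\ge0$, put $A_L=HC/(10(L+1))$ and

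$$\psi(L)=4^{-L}\min\{1,A_L\}^2\Big(4+\frac{L+1}{A_L}\Big).$$

Since $HC\ge32$, we have $\psi(0)\ge4$. Also $\psi(L)\le4^{-L}(L+5)$, and $\psi(L)\ge\psi(L-1)/16$ for $L\ge1$. Fix the least $L$ with $\psi(L)\le\tau^2/100$. Then $L\ge1$, $\psi(L)\ge\tau^2/1600$ and $4^{1-L}(L+4)>\tau^2/100$.

The last inequality gives $L\lesssim\Lambda$, and shows that $K=2^{L+1}$ satisfies $K^2\lesssim\Lambda/\tau^2$. Since $\tau^2\ge\log N/n$ and $\Lambda\lesssim\log n\le\log N$, we obtain $K\lesssim\sqrt N$.

Write $A=A_L$ and define

$$p_\ell=2^{-\ell}\min\{(3/2)^\ell,A\}\quad(0\le\ell<L),\qquad p_L=2^{-L}\min\{1,A\}.$$

Then $p_0\le1$, $p_{\ell+1}/p_\ell\le3/4$, and

$$p_L^2\sum_{\ell=0}^L\frac1{2^\ell p_\ell}\le\psi(L)\le\frac{\tau^2}{100},\qquad p_L=\sqrt{\frac{\psi(L)}{4+10(L+1)^2/(HC)}}\gtrsim\tau\min\Big\{1,\frac{\sqrt{HC}}\Lambda\Big\}.\tag{11}$$

It therefore suffices to prove $\mathfrak R\gtrsim H^2p_L$.

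**The MDPs.** There are two absorbing states, $\oplus$ with reward $1$ and $\ominus$ with reward $0$. All other rewards are zero. We specify a transition by its *weight*, which is $\gamma$ times its probability. Unassigned probability goes to $\ominus$. The weights below sum to at most $\gamma$ at each state-action pair, because $\gamma\ge7/8$.

Let $X_\ell$ be the set of ordered tuples of $K2^{-\ell}$ distinct elements of $[K]$, for $0\le\ell\le L+1$. Write $x^0,x^1$ for the two halves of a tuple $x$. A *gadget* with hidden item $\theta\in[K]$ has decision states $\mathsf D_\ell(x)$ and exit states $\mathsf E_\ell(y)$, for $0\le\ell\le L$, $x\in X_\ell$ and $y\in X_{\ell+1}$. It also has waiting states $\mathsf W(x)$ for $x\in X_L$.

- At $\mathsf D_\ell(x)$ with $\ell<L$, action $a\in\{0,1\}$ keeps $x^a$. With weight $p_{\ell+1}/p_\ell$ it leads to $\mathsf D_{\ell+1}(x^a)$, or to $\mathsf W(x^a)$ if $\ell+1=L$. With weight $1/8$ it leads to $\mathsf E_\ell(x^{1-a})$.
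- The state $\mathsf W(x)$ returns to itself with probability $\gamma$ and otherwise moves to $\mathsf D_L(x)$.
- At $\mathsf D_L(x)$, action $0$ leads to $\mathsf E_L(x^1)$ with weight $1/2$, and action $1$ leads to $\mathsf E_L(x^0)$ with weight $1/4$. We again say that action $a$ keeps $x^a$.
- The state $\mathsf E_\ell(y)$ leads to $\oplus$ with weight $1/2$ if $\theta\notin y$, and with weight $\frac12(1-p_L/p_\ell)$ if $\theta\in y$.

Outside the decision states the two actions coincide, and both $\pi^*$ and $d^U$ use action $0$.

Let $m=\lceil\log N\rceil$. For $\boldsymbol\theta\in[K]^m$, the MDP $\mathcal M_{\boldsymbol\theta}$ consists of $m$ gadgets with hidden items $\theta_1,\dots,\theta_m$. With probability $p_0$ it starts at $\mathsf D_0(x)$, for a uniform gadget and a uniform $x\in X_0$. Otherwise it starts at $\ominus$. Put $\kappa=\gamma/(1+\gamma)\in[7/15,1/2)$.

**Lemma D.4.** *At a decision state whose tuple contains $\theta$, keeping $\theta$ is the unique optimal action. The optimal value of $\mathsf W(u,v)$ is $H\kappa/4$ if $\theta=u$, and $H\kappa/8$ if $\theta=v$.*

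*Proof.* Measure values in units of $H$. At $\mathsf D_L(u,v)$, the two actions have values $(1/4,0)$ if $\theta=u$, $(0,1/8)$ if $\theta=v$, and $(1/4,1/8)$ otherwise. Waiting multiplies the value by $\gamma(1-\gamma)/(1-\gamma^2)=\kappa$. This proves the claims at level $L$.

Let $v_\ell(x)$ be the optimal value of $\mathsf D_\ell(x)$ for $\ell<L$, and of $\mathsf W(x)$ for $\ell=L$. For $\theta\notin x$ it is a constant $\bar v_\ell$, where $\bar v_L=\kappa/4$ and $\bar v_\ell=(p_{\ell+1}/p_\ell)\bar v_{\ell+1}+1/16$. We show by backward induction that

$$v_\ell(x)>\bar v_\ell-\frac{p_L}{16p_\ell}\qquad\text{whenever }\theta\in x.$$

At level $L$ this follows from $\kappa/8<1/16$. At a level $\ell<L$, keeping $\theta$ has value greater than

$$\frac{p_{\ell+1}}{p_\ell}\Big(\bar v_{\ell+1}-\frac{p_L}{16p_{\ell+1}}\Big)+\frac1{16}=\bar v_\ell-\frac{p_L}{16p_\ell}.$$

The right side is exactly the value of discarding $\theta$. This proves both the induction step and the optimality claim. ∎

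**The data distribution.** In each gadget, $d^U$ spreads the following masses uniformly:

- $2^{\ell+1}p_\ell/(mHC)$ over the pairs $(\mathsf D_\ell(x),a)$, for each $\ell$;
- $p_\ell/(2mHC)$ over the states $\mathsf E_\ell(y)$, for each $\ell$;
- $2^Lp_L/(mC)$ over the waiting states.

The total over all gadgets is at most $\frac52(L+1)A/(HC)+1/C\le1/2$. The remainder is split equally between $\oplus$ and $\ominus$.

Let $P_{\boldsymbol\theta}$ be the law of one transition. Let $P_0$ be the corresponding law when every exit leads to $\oplus$ with weight $1/2$.

**Lemma D.5.** *In $\mathcal M_{\boldsymbol\theta}$, we have $d^*\le Cd^U$. In gadget $i$, $d^*$ has mass at least $p_L/(2m)$ on the waiting states, spread uniformly over the pairs that contain $\theta_i$. Moreover, $n\,\mathrm{KL}(P_{\boldsymbol\theta}\|P_0)\le(\log N)/300$.*

*Proof.* The initial tuple is a uniform permutation. By Lemma D.4, the tuple at level $\ell$ is therefore uniform over those that contain $\theta_i$. These form a fraction $2^{-\ell}$ of $X_\ell$. The discarded half is uniform over the tuples that omit $\theta_i$, which form at least half of $X_{\ell+1}$.

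Multiplying weights along paths shows that, in each gadget, $d^*$ has mass at most $p_\ell/(mH)$ on the states $\mathsf D_\ell$, at most $p_\ell/(4mH)$ on the states $\mathsf E_\ell$, and exactly $p_L/(m(1+\gamma))$ on the waiting states. The $d^U$-masses of the three supports are at least $p_\ell/(mHC)$, $p_\ell/(4mHC)$ and $p_L/(mC)$. So each ratio is at most $C$. At $\oplus$ and $\ominus$ the ratio is at most $4\le C$.

The laws $P_{\boldsymbol\theta}$ and $P_0$ differ only at exits that contain the hidden item. At level $\ell$, these have total mass $2^{-\ell}p_\ell/(4HC)$. At each of them the KL divergence is at most the $\chi^2$ divergence, which equals $(p_L/p_\ell)^2/(2\gamma-1)\le\frac43(p_L/p_\ell)^2$. By (11),

$$\mathrm{KL}(P_{\boldsymbol\theta}\|P_0)\le\frac{p_L^2}{3HC}\sum_{\ell=0}^L\frac1{2^\ell p_\ell}\le\frac{\tau^2}{300HC}=\frac{\log N}{300\,n}.\qquad∎$$

We must now retain only $N$ of the $K^m$ vectors. Call a family $G=(G_1,\dots,G_m)$ of subsets of $[K]$ *large* if every $|G_i|\ge K/3$. Say that $\boldsymbol\theta$ *avoids* $G$ if $\theta_i\in G_i$ for fewer than $m/6$ indices $i$.

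**Lemma D.6.** *If $n_0$ is large enough, there are $\boldsymbol\theta^1,\dots,\boldsymbol\theta^N\in[K]^m$ such that each large family is avoided by at most a fraction $2e^{-m/18}$ of them.*

*Proof.* Draw the vectors independently and uniformly, and fix a large $G$. By Hoeffding's inequality, each vector avoids $G$ with probability at most $e^{-m/18}$. By the same inequality, the avoiding fraction exceeds $2e^{-m/18}$ with probability at most $\exp(-2Ne^{-m/9})$. There are at most $2^{Km}$ families. Since $Ne^{-m/9}\gtrsim N^{8/9}$ and $Km\lesssim\sqrt N\log N$, the union bound is below one for large $N$. ∎

*Proof of the lower bound.* Let $\mathcal Q$ and $\mathcal W$ consist of the optimal Q-functions and optimal ratios of $\mathcal M_{\boldsymbol\theta^1},\dots,\mathcal M_{\boldsymbol\theta^N}$. By Lemma D.5, these give $N$ valid instances with the same classes, $\mu_0$ and $d^U$.

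Fix any estimate $\hat Q$. In gadget $i$, assign the ordered pair $(u,v)$ to $u$ if $\hat Q(\mathsf W(u,v),0)<3H\kappa/16$, and to $v$ otherwise. By Lemma D.4, the error is at least $H\kappa/16$ on every pair assigned to $\theta_i$.

Let $\phi_i(u)$ be the fraction of the $2(K-1)$ pairs containing $u$ that are assigned to $u$. Its average over $u$ is $1/2$. Hence the sets $G_i=\{u:\phi_i(u)\ge1/4\}$ form a large family $G(\hat Q)$. If $\boldsymbol\theta$ does not avoid this family, Lemma D.5 gives

$$\|\hat Q-Q^*\|_{d^*}^2\ge\frac m6\cdot\frac{p_L}{2m}\cdot\frac14\Big(\frac{H\kappa}{16}\Big)^2\gtrsim H^2p_L.\tag{12}$$

We finish with Fano's argument. Draw $J$ uniformly from $[N]$, and let $\mathsf p$ be the probability that $\boldsymbol\theta^J$ avoids $G(\hat Q)$ when the data come from $P_{\boldsymbol\theta^J}$. If the data come instead from $P_0$, they are independent of $J$, and Lemma D.6 bounds this probability by $2e^{-m/18}$. The data-processing inequality and Lemma D.5 yield

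$$\mathsf p\Big(\frac m{18}-\log2\Big)-\log2\le\frac{\log N}{300}.$$

Since $m\ge\log N$, this forces $\mathsf p\le1/2$ once $n_0$ is large enough. Thus (12) holds with probability at least $1/2$ on at least one of the instances, and $\mathfrak R\gtrsim H^2p_L$. Together with (11), this proves the lower bound. ∎
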